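# Secret Task Orders and a Dominant Truth Serum for Collective Decisions with Correlated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chen asked whether unverifiable information can be elicited in dominant strategies. The exact answers we know of restrict how the other agents may report, and assume that nobody cares how the reports are used. We remove both restrictions in a model with $K$ i.i.d. tasks and finitely many signals, where each agent sees only his own signals, in a private random order. We assume that signals satisfy the Crémer–McLean rank condition. We also assume that each agent has an *anchor*, a menu that gives him a strict but arbitrarily small reason to be truthful.

With payments, suppose the prior lies in a known compact set in which no prior is a nontrivial relabeling of itself or of another. Then *every* decision rule can be carried out on all tasks with probability $1-e^{-\Omega(K)}$, with truth-telling strictly dominant against all strategies. The condition on relabelings is necessary for this universal conclusion.

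Without payments, suppose the prior is known and generic, the anchors use no money, and $K$ is large. Then strict dominance holds, with success probability $1-\varepsilon$, for every rule that all agents strictly prefer ex ante to some fixed lottery. With private values and equally large signal sets, it also holds for maximizing any nonnegatively weighted sum of utilities.

## 1 INTRODUCTION

Information is usually collected in order to act on it. Reviews decide which proposals are funded, and votes decide which projects are built. The people who report often care about these decisions, and their reports often cannot be checked.

Liu and Chen [2018a] asked whether truth-telling can be a dominant strategy without verification. Their *dominant truth serum* rests on two ideas. First, a peer's misreporting is noise that can be measured across tasks. Second, an unbalanced prior distinguishes true labels from flipped ones. Kong [2020] later obtained exact weak dominance with finitely many tasks.

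Two restrictions run through this work. The first is that peers are *consistent*: each applies one reporting rule independently to every task. Liu and Chen [2018b] argue that strict dominance is impossible against unrestricted peers, and Frongillo [2026] shows that Kong's mechanism loses dominance against them. The second is that agents care only about payments. Once they care about decisions, the problem becomes dominant-strategy implementation, a subject known for its impossibility theorems [Gibbard, 1977; Green and Laffont, 1979; Jehiel et al., 2006]. We therefore ask:

*Can truth-telling be dominant against all strategies when agents have a stake in the decisions?*

It can, if the designer hides which task is which. In our model, each agent sees his signals for $K$ i.i.d. tasks in a private random order, and sees nothing else. Assuming full-rank correlation and anchors (Section 2), we prove the following for large $K$.

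- **With payments, every rule can be implemented** (Theorem 4.1). The designer needs only a compact set of candidate priors that is *asymmetric*, meaning that any relabeling of signals leads outside the set. Truth-telling is strictly dominant, and all $K$ decisions follow the rule except with probability $e^{-\Omega(K)}$.
- **Asymmetry and secrecy are needed, and the rate is optimal** (Theorem 4.3 and Proposition 4.4). Without asymmetry, some rule in some environment cannot be implemented. For a rule that violates weak monotonicity on the support of the prior, the failure probability is at least $e^{-O(K)}$. If the order is public, it is at least a constant.
- **Without payments, there is a folk theorem in dominant strategies** (Theorem 5.1). Under a known generic prior and with anchors that use no money, any rule that all agents strictly prefer ex ante to a fixed lottery can be implemented with probability $1-\varepsilon$. With private values and equally large signal sets, so can weighted utilitarian choice.

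As in Liu and Chen's paper, an agent takes expectations over what he does not observe. Our dominance is therefore not ex post, which is why the impossibility theorems do not apply. It is exact and strict, it holds for every list of signals, and it holds even if the other agents pool their lists and coordinate.

The argument starts from one observation. Under a secret order, an agent cannot tell apart two tasks on which he has the same signal. Every lie then acts on the table of reports like a noisy channel. Unless the lie is a relabeling, it shrinks a determinant of that table. The designer undoes relabelings and charges for the shrinkage, either in money or in the probability that the rule is used. A rarely used anchor absorbs the remaining error.

Section 2 gives the model, and Section 3 analyzes a lie. Sections 4 and 5 treat mechanisms with and without payments. Section 6 discusses limitations. Technical proofs are in the Appendix.

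### 1.1 Related work

The closest work is on *multi-task peer prediction* [Dasgupta and Ghosh, 2013; Shnayder et al., 2016; Liu and Chen, 2018a,b]. Shuffling tasks is a standard justification there for assuming consistent strategies. We model the shuffle and drop that assumption. The use of determinants to detect garbling is due to Kong [2020, 2024]. Frongillo [2026] proves that her mechanism resists arbitrary deviations when the peers are consistent. These papers do not consider stakes in decisions, and we use none of their theorems.

Crémer and McLean [1985, 1988] introduced side bets on correlated types. With a known prior, such bets support arbitrary rules in Bayesian equilibrium. Their dominant-strategy results start from an allocation rule that is already implementable in dominant strategies. Fu et al. [2014] replace knowledge of the prior by outside samples from it.

Jackson and Sonnenschein [2007] showed that *linking* many decisions through quotas makes efficient rules approximately implementable without money, in Bayesian equilibrium with independent private values. See also Matsushima et al. [2010], Renou and Tomala [2015], and Ball and Kattwinkel [2023]. Theorem 5.1 is a strictly dominant counterpart for correlated signals. Reverting to a fallback after a failed statistical test is an old idea [Radner, 1985]. The difficulty here is to make the test discourage every lie, whatever the others do.

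Azevedo and Budish [2019] use the empirical distribution of reports to obtain approximate strategy-proofness with many agents. Mixing in a small strictly truthful component goes back to Abreu and Matsushima [1992]. Nissim et al. [2012] used it to turn approximate truthfulness into exact truthfulness, and our anchors play the same role.

## 2 OUR MODEL

### 2.1 Model of information

There are $N\ge2$ agents and $K$ tasks. Agent $i$ has a finite signal set $\Theta_i$ with $2\le|\Theta_i|\le m$. Write $\Theta=\prod_i\Theta_i$. The signal profiles $\theta(1),\dots,\theta(K)$ are drawn independently from a prior $\mu\in\Delta(\Theta)$. The designer knows a compact set $\mathcal M$ containing $\mu$. Distances between distributions are in $\ell_1$.

For $\nu\in\Delta(\Theta)$, let $\nu_i$ be its $i$-th marginal. Let $\nu^{[i]}$ be $\nu$ written as a matrix with rows $\Theta_i$ and columns $\Theta_{-i}$. A *relabeling* is a tuple $\rho=(\rho_1,\dots,\rho_N)$ of permutations of the signal sets. We write $\rho\nu$ for the law of $\rho\theta$ when $\theta\sim\nu$. A *channel* is a row-stochastic matrix.

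**Definition 2.1.** A prior $\mu$ has *full rank* if $\mu^{[i]}$ has rank $|\Theta_i|$ for every $i$. The set $\mathcal M$ is *asymmetric* if $\rho\mathcal M\cap\mathcal M=\emptyset$ for every relabeling $\rho\ne\mathrm{id}$.

Full rank is the Crémer–McLean spanning condition. It implies that every signal has positive probability, and it is generic when $|\Theta_i|\le|\Theta_{-i}|$ for all $i$. Asymmetry holds, for example, if the designer knows a strict ranking of each agent's signals by frequency. The two conditions generalize Liu and Chen's assumptions of stochastic relevance and $\mathcal P_0\ne\mathcal P_1$ (see Corollary 4.6).

### 2.2 Model of reports and decisions

The designer draws an independent, uniformly random order of the tasks for each agent and keeps the orders secret. Each agent sees only the *list* of his own signals in his order, and returns a list of reports in the same order.

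When we study agent $i$, a *strategy of the others* is any randomized map from all their lists to all their reports. Its randomness is independent of the signals and orders.

The designer realigns the lists to get a report profile $r(k)\in\Theta$ for each task. A *mechanism* maps these profiles, possibly at random, to decisions $a(k)$ in a finite set $A$ and to payments $t_i$. Agent $i$ maximizes the expectation of
$$\sum_{k=1}^K u_i\big(a(k),\theta(k)\big)+t_i,\qquad u_i:A\times\Theta\to[0,1].$$
Values are *private* if $u_i$ depends on $\theta$ only through $\theta_i$. Otherwise they are *interdependent*.

### 2.3 Anchors

Write $\bar u_i(a,x)=\mathbb E_\mu[u_i(a,\theta)\mid\theta_i=x]$, extended linearly to lotteries.

**Definition 2.2.** An *anchor* for agent $i$ on $\mathcal M$ assigns a lottery $a_i^0(x)\in\Delta(A)$ and a payment $t_i^0(x)\in[0,1]$ to each $x\in\Theta_i$. For some $s\in(0,1]$, it satisfies
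$$\bar u_i(a_i^0(x),x)+t_i^0(x)\ \ge\ \bar u_i(a_i^0(x'),x)+t_i^0(x')+s$$
for all $x'\ne x$ and all $\mu\in\mathcal M$. It is *moneyless* if $t_i^0\equiv0$.

Anchors exist when different signals induce different preferences.

**Lemma 2.3.** *Suppose values are private or $\mathcal M=\{\mu\}$. Agent $i$ has an anchor if no two of the vectors $\bar u_i(\cdot,x)$ differ by a constant. He has a moneyless anchor if none of them is constant and no two are positive affine transformations of each other.*

The first condition is generic for $|A|\ge2$, and the second for $|A|\ge3$. Some such condition is unavoidable. If two of these vectors differ by a constant and the others send constant reports, then the two signals rank all reports identically, so strict dominance fails.

In an *anchor round*, the designer picks one agent uniformly at random and applies his anchor to his report on every task. Nobody else is paid. Take $s$ to be the smallest gap over the agents. Since tasks are independent,
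$$\text{each false report costs its sender at least } s/N \text{ in expectation in an anchor round.}\tag{1}$$

### 2.4 Design goal

A mechanism is a *dominant truth serum* on $\mathcal M$ if the following holds for every $\mu\in\mathcal M$, every agent, every list he may see, and every strategy of the others. Conditional on his list, reporting it gives strictly higher expected utility than reporting any other list. In particular, truth-telling is the unique equilibrium.

A *rule* is a map $f:\Theta\to A$. The *failure probability* of a mechanism for $f$ is the probability, under truth-telling, that $a(k)\ne f(\theta(k))$ for at least one $k$. We seek dominant truth serums with small failure probability.

## 3 THE EFFECT OF A LIE

The *table* is the empirical distribution of the profiles $r(k)$. The *record* is the empirical distribution of the pairs $(\theta(k),r(k))$. We also use these words for arbitrary elements of $\Delta(\Theta)$ and $\Delta(\Theta\times\Theta)$. The table of a record $\omega$ is its second marginal $\nu(\omega)$.

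Fix a prior, an agent $i$, and a strategy of the others. Number the tasks in agent $i$'s order, and put $b(k)=(\theta_{-i}(k),r_{-i}(k))$. Let $\omega$ be the record that results if agent $i$ is truthful.

**Lemma 3.1.** *Conditional on agent $i$'s list and on $\omega$, the values $b(k)$ are arranged uniformly at random within each class of tasks having the same signal $\theta_i(k)$, independently across classes.*

*Proof.* After renumbering, the profiles are still i.i.d., and the other agents' orders are still independent and uniform. Apply a fixed permutation to the tasks, and adjust those orders so that the other agents' lists do not change. This preserves the joint law of signals and orders. It leaves the other agents' report lists unchanged, so it permutes the pairs $(\theta_i(k),b(k))$. These pairs are therefore exchangeable. Conditioning on their multiset and on their first coordinates gives the claim. □

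Write $\mathbb E^*$ for expectation under this conditioning. Fix a report list for agent $i$ that is false in $d$ places, and let $\omega'$ be the resulting record. Let $\sigma[x,x']$ be the fraction of his tasks with signal $x$ on which he reports $x'$. If $x$ does not occur, set $\sigma[x,x]=1$.

By Lemma 3.1, $\bar\omega:=\mathbb E^*\omega'$ is obtained from $\omega$ by redrawing agent $i$'s report from $\sigma[\theta_i,\cdot]$. In particular,
$$\nu(\bar\omega)^{[i]}=\sigma^{\top}\nu(\omega)^{[i]}.\tag{2}$$

The fluctuations around $\bar\omega$ scale with the number of lies. This is what allows us to deter even a single lie.

**Lemma 3.2.** *For every smooth function $F$ of the record there is a constant $C$, depending only on $F$, such that for all $\beta>0$,*
$$\mathbb E^*F(\omega')\le F(\bar\omega)+\frac{Cd}{K^2},\qquad
\mathbb E^*e^{\beta KF(\omega')}\le\exp\Big(\beta KF(\bar\omega)+C\beta d\big(\beta+\tfrac1K\big)\Big).$$

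Call the report list *reduced* if no permutation of $\Theta_i$, applied to all of its entries, lowers the number of false entries.

**Lemma 3.3.** *If the report list is reduced, then $(\det\sigma)^2\le1-d/(m^2K)$.*

## 4 A DOMINANT TRUTH SERUM WITH PAYMENTS

### 4.1 The mechanism

Let $\mathcal M$ be a compact, asymmetric set of full-rank priors. Fix a rule $f$ and a default decision $a_0$. Define
$$D_i(\nu)=\det\big(\nu^{[i]}(\nu^{[i]})^{\top}\big)\in[0,1].$$
This polynomial is invariant under relabelings and positive on $\mathcal M$. By compactness, we can choose $\eta,\gamma>0$ such that:

- the sets $\rho\mathcal M$ are at pairwise distance more than $4\eta$;
- $D_i\ge4\gamma$ within distance $2\eta$ of each of them, for every $i$.

Define the *gates*
$$\psi_\rho(\nu)=\min\Big\{1,\ \max\big\{0,\ 2-\operatorname{dist}(\nu,\rho\mathcal M)/\eta\big\}\Big\}.$$
At most one gate is positive at any table.

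Let $C>0$ be a constant from Lemma 3.2 that works for all the functions $D_i(\nu(\cdot))$. Set
$$B=\frac4\eta+2,\qquad L=\frac{2m^2B}{\gamma},\qquad\beta=\frac{\gamma}{8m^2C},\qquad\delta=e^{-\beta\gamma K/2},$$
and
$$T(D)=\frac L\beta\log\big(1+e^{\beta K(D-\gamma)}\big).$$

> **Mechanism 1.** With probability $\delta$, run an anchor round. Otherwise run the following *main round*.
>
> 1. Compute the table $\nu$.
> 2. For each $\rho$, with probability $\psi_\rho(\nu)$, choose $a(k)=f(\rho^{-1}r(k))$ on all tasks. With the remaining probability, choose $a_0$ on all tasks.
> 3. Pay agent $i$ the amount $T(D_i(\nu))$.

### 4.2 Truth-telling is strictly dominant

**Theorem 4.1.** *Let $\mathcal M$ be a compact, asymmetric set of full-rank priors on which every agent has an anchor. Let $f$ be any rule. There is $c>0$ such that, for all large $K$, Mechanism 1 is a dominant truth serum on $\mathcal M$ with failure probability at most $e^{-cK}$ under every $\mu\in\mathcal M$. Its payments are nonnegative and $O(K)$.*

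The main step bounds the gain from lying in the main round. It does not require $\mu\in\mathcal M$.

**Lemma 4.2.** *Let $K\ge1/\beta$. For any prior, any utilities in $[0,1]$, and any strategy of the others, no report list gains more than $(K+L/\beta)e^{-3\beta\gamma K/4}$ over the truth in the main round.*

*Proof.* We prove the bound under $\mathbb E^*$. If agent $i$ applies one permutation to all his reports, the gates are permuted accordingly, and neither the decisions nor his payment change. We may therefore assume that his report list is reduced, with $d$ false entries.

*Decisions.* Up to a term that does not depend on the reports, his utility from the decisions is
$$\sum_\rho\psi_\rho(\nu)\sum_k\Big[u_i\big(f(\rho^{-1}r(k)),\theta(k)\big)-u_i\big(a_0,\theta(k)\big)\Big].\tag{3}$$
Changing one report changes each gate by at most $2/(\eta K)$. Each inner sum has absolute value at most $K$ and changes by at most $1$. At most two gates are positive before or after the change. Hence $d$ lies raise (3) by at most $Bd$.

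*Payments.* Put $D=D_i(\nu(\omega))$ and $D'=D_i(\nu(\omega'))$. By (2) and Lemma 3.3,
$$D_i(\nu(\bar\omega))=(\det\sigma)^2D\le\Big(1-\frac d{m^2K}\Big)D.$$
Since $C(\beta+1/K)\le\gamma/(4m^2)$, Lemma 3.2 gives
$$\mathbb E^*e^{\beta KD'}\le e^{\beta K\tilde D},\qquad\text{where }\ \tilde D=D-\frac d{m^2K}\Big(D-\frac\gamma4\Big).\tag{4}$$
The payment $T(D')$ is an increasing concave function of $e^{\beta KD'}$. Jensen's inequality then yields $\mathbb E^*T(D')\le T(\tilde D)$.

*Case 1: $D\ge2\gamma$.* Here $\tilde D\ge3D/4\ge\gamma$ and $D-\tilde D\ge d\gamma/(m^2K)$. The slope of $T$ is at least $LK/2$ on $[\gamma,\infty)$. The expected payment thus falls by at least $Ld\gamma/(2m^2)=Bd$, and the lie gains nothing.

*Case 2: $D<2\gamma$.* Here $\tilde D\le\max\{D,\gamma/4\}<2\gamma$. The expected payment rises by at most
$$T(\gamma/4)\le(L/\beta)e^{-3\beta\gamma K/4}.$$
Under the truth all gates vanish, so (3) is zero. Under the lie a gate can be positive only if $D'\ge4\gamma$. By (4) and Markov's inequality, this has probability at most $e^{-2\beta\gamma K}$. The expectation of (3) is therefore at most $Ke^{-2\beta\gamma K}$. □

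*Proof of Theorem 4.1.* By (1), any false list loses at least $\delta s/N$ through the anchor round. For large $K$ this exceeds the bound of Lemma 4.2, which proves strict dominance.

Under truth-telling, the main round follows $f$ whenever the table is within $\eta$ of $\mu$. Hoeffding's inequality and a union bound over subsets of $\Theta$ bound the failure probability by $\delta+2^{|\Theta|}e^{-K\eta^2/2}$. Finally, $0\le T(D)\le LK+L/\beta$ for $D\le1$, and anchor payments lie in $[0,K]$. □

**Remark 1.** With private values, the anchor does not depend on the prior. Truth-telling is then strictly dominant under *every* prior, for each list of positive probability. A mistake about $\mathcal M$ can harm the decisions but not the incentives.

### 4.3 Asymmetry, secrecy and the number of tasks

Together with Theorem 4.1, the next result identifies exactly the compact sets of full-rank priors on which every rule can be implemented in every environment with anchors.

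**Theorem 4.3.** *Let $\mathcal M$ be a set of full-rank priors that is not asymmetric. There are utilities with moneyless anchors, and a rule $f$, for which no sequence of mechanisms makes truth-telling weakly dominant on $\mathcal M$ while the failure probability tends to zero under every $\mu\in\mathcal M$.*

*Proof.* Let $\mu,\rho\mu\in\mathcal M$ with $\rho\ne\mathrm{id}$. Take $A=\Theta$ and $f(\theta)=\rho\theta$. Give every agent the utility
$$u(a,\theta)=\frac1N\sum_j\mathbf 1(a_j=\theta_j).$$
Letting agent $i$ choose $a_i$, with the other coordinates fixed, is a moneyless anchor.

Draw the $\theta(k)$ from $\mu$. For a set $S$ of agents, let $R_S$ be the reports in which agents in $S$ send $\rho_j\theta_j(k)$ and the rest send $\theta_j(k)$. With decisions generated by $R_S$, put
$$H(S)=\frac1K\,\mathbb E\sum_k\big[u(a(k),\theta(k))-u(a(k),\rho\theta(k))\big].$$

Let $i\notin S$. If the true signals are $\theta(k)$, agent $i$ is truthful in $R_S$ and can deviate to $R_{S\cup\{i\}}$. If the true signals are $\rho\theta(k)$, which have law $\rho\mu$, the roles are reversed. Adding the two dominance inequalities cancels the payments and gives $H(S)\ge H(S\cup\{i\})$. Hence $H(\emptyset)\ge H(\{1,\dots,N\})$.

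If the failure probabilities vanish, then
$$H(\emptyset)\to\mathbb E[u(\rho\theta,\theta)]-1<0,\qquad
H(\{1,\dots,N\})\to\mathbb E\big[u(\rho^2\theta,\theta)-u(\rho^2\theta,\rho\theta)\big].$$
The second limit is nonnegative, because $\rho_j^2x=\rho_jx$ implies $\rho_j^2x=x$. This is a contradiction. □

**Proposition 4.4.** *Suppose $f$ violates weak monotonicity on the support of $\mu$. That is, for some $i,x,x',\theta_{-i}$, writing $h(a)=\bar u_i(a,x)-\bar u_i(a,x')$,*
$$\chi:=h(f(x',\theta_{-i}))-h(f(x,\theta_{-i}))>0,\qquad
\mu_0:=\min\{\mu(x,\theta_{-i}),\mu(x',\theta_{-i})\}>0.$$
*Then every mechanism with weakly dominant truth-telling has failure probability at least $\chi\mu_0^K/2$. If all agents see the tasks in one public order, the failure probability is at least $\chi\mu_0/2$ for every $K$.*

For such rules, in a fixed environment satisfying Theorem 4.1, failure probability $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ tasks.

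### 4.4 Applications

**Corollary 4.5 (Budget balance).** *In Theorem 4.1, let $N\ge3$. Suppose that for all $i$ and $\mu\in\mathcal M$, the matrix $\mu^{[i]}$ keeps full row rank when agent $i+1\pmod N$ is summed out. Then the same dominance and failure guarantees hold with transfers that always sum to zero.*

*Proof.* Compute $D_i$ without the reports of agent $i+1$. The proof of Theorem 4.1 is unchanged. In both rounds, charge agent $i$'s payment to agent $i+1$, whose reports cannot affect it. □

In particular, efficient decisions and exact budget balance are compatible with strict dominance here, even with interdependent values.

We now return to Liu and Chen's model. Each task has a ground truth $y\in\{0,1\}$ with known prior $(\mathcal P_0,\mathcal P_1)$. Signals are binary and conditionally independent given $y$, with unknown error rates $e_{0,i},e_{1,i}$. A noisy ground truth $z$, if available, is conditionally independent of the signals and has known error rates with $e_{0,z}+e_{1,z}<1$. This is the only place where a mechanism sees anything besides reports.

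**Corollary 4.6.** *Let $N\ge3$, $\mathcal P_1\notin\{0,\frac12,1\}$, and $e_{0,i}+e_{1,i}\le1-\kappa$ for a known $\kappa>0$. Let the agents have arbitrary unknown utilities $u_i(a,y,\theta)\in[0,1]$. For every rule and all large $K$, there is a dominant truth serum that fails with probability $e^{-\Omega(K)}$ and consults $z$ with probability $e^{-\Omega(K)}$. Without $z$, the same failure bound holds with every gain from lying at most $e^{-\Omega(K)}$.*

*Proof.* The possible signal laws form a compact set. Put $b_i=1-e_{0,i}-e_{1,i}\ge\kappa$. Two distinct agents' signals have covariance $\mathcal P_0\mathcal P_1b_ib_j>0$, which gives full rank. Three distinct agents' signals have mixed central moment $\mathcal P_0\mathcal P_1(\mathcal P_0-\mathcal P_1)b_ib_jb_l$. Flipping some but not all signals makes a covariance negative. Flipping all of them reverses the sign of this moment. The set is therefore asymmetric.

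The main round does not use the utilities, and Lemma 4.2 applies to $\mathbb E[u_i(a,y,\theta)\mid\theta]$. This gives the claim without $z$.

As an anchor, choose $a_0$ and pay $\mathbf 1(z=x)\Pr[z\ne x]$ for report $x$. This is a rescaling of Liu and Chen's 1/Prior score, applied to $z$. Its gap is
$$\Pr[z=x\mid\theta_i=x]-\Pr[z=x]\ \ge\ \mathcal P_0\mathcal P_1\kappa(1-e_{0,z}-e_{1,z}).$$
Thus (1) holds, and the proof of Theorem 4.1 applies. □

## 5 A DOMINANT TRUTH SERUM WITHOUT PAYMENTS

In this section the designer knows $\mu$ and the utilities. Call $\mu$ *regular* if it has full rank and there is no agent $i$ and relabeling $\rho\ne\mathrm{id}$ with
$$\mu(\rho_{-i}\theta_{-i}\mid\rho_i\theta_i)=\mu(\theta_{-i}\mid\theta_i)\quad\text{for all }\theta.$$
If $|\Theta_i|\le|\Theta_{-i}|$ for all $i$, every prior outside a proper algebraic subset is regular. If the signal sets are equally large, the same is true of the requirement that all two-agent marginals be regular.

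Write $U_i(f)=\mathbb E_\mu u_i(f(\theta),\theta)$, extended linearly to lotteries over rules. We identify a decision with the corresponding constant rule.

**Theorem 5.1.** *Suppose every agent has a moneyless anchor, and let $\varepsilon>0$. In each case below, for all large $K$, there is a dominant truth serum on $\{\mu\}$ that makes no payments and has the stated guarantee.*

1. *Let $\mu$ be regular. Let $f$ satisfy $U_i(f)>U_i(q_0)$ for all $i$, for some $q_0\in\Delta(A)$. Then the failure probability for $f$ is at most $\varepsilon$.*
2. *Let values be private, let every two-agent marginal of $\mu$ be regular, and let $\alpha\in\mathbb R_+^N$. Then, with probability at least $1-\varepsilon$, every decision $a(k)$ maximizes $\sum_i\alpha_iu_i(\cdot,\theta_i(k))$.*

The only currency now is the probability that a good rule is used. One probability must discipline all agents at once, and it must be close to one under truth-telling.

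### 5.1 Safe schemes

Let $\Omega_i$ be the compact set of records of the form
$$\omega(\theta,r)=p(\theta_i)\,\mu(\theta_{-i}\mid\theta_i)\prod_j\sigma_j[\theta_j,r_j],\tag{5}$$
where $p\in\Delta(\Theta_i)$ and each $\sigma_j$ is a channel on $\Theta_j$. We allow any $p$ because dominance must hold for atypical lists too.

**Lemma 5.2.** *For every $\xi>0$ there are $c,C>0$ such that, for every list of agent $i$ and every strategy of the others, his truthful record is within $\xi$ of $\Omega_i$ with conditional probability at least $1-Ce^{-cK}$.*

A *scheme* is a smooth map $g$ from $\mathbb R^\Theta$ to lotteries over rules. Its value to agent $i$ at a record $\omega$ is
$$P_i^g(\omega)=\sum_f g(\nu(\omega))[f]\ \mathbb E_{(\theta,r)\sim\omega}\,u_i(f(r),\theta).$$

Suppose signal $x\in\Theta_i$ has positive mass in $\omega$, and let $x'\ne x$. The *lie direction* $\ell_{xx'}(\omega)$ is the signed measure
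$$\ell_{xx'}(\omega)(\theta,r)=\omega(\theta,r_{-i}\mid\theta_i=x)\,\big[\mathbf 1(r_i=x')-\mathbf 1(r_i=x)\big].$$
We write $\partial$ for the derivative at $\omega$ in such a direction.

**Definition 5.3.** A scheme $g$ is *$\zeta$-safe* if there is $\xi>0$ such that $\partial P_i^g\le\zeta$ for every agent $i$, every record within $\xi$ of $\Omega_i$, and every lie direction of agent $i$. A lottery $q$ over rules is *attainable* if, for every $\zeta>0$, some $\zeta$-safe scheme has $\|g(\mu)-q\|_1\le\zeta$.

Mixtures of $\zeta$-safe schemes are $\zeta$-safe, so the attainable lotteries form a convex set. This set contains every lottery over constant rules.

> **Mechanism 2.** With probability $\varepsilon/2$, run an anchor round with the moneyless anchors. Otherwise compute the table $\nu$, draw a rule from $g(\nu)$, and apply it to the reports on all tasks.

**Lemma 5.4.** *Let $q$ be attainable and $0<\varepsilon<1$. For a suitable scheme $g$ and all large $K$, Mechanism 2 is a dominant truth serum on $\{\mu\}$. Under truth-telling, it applies a rule from the support of $q$ with probability at least $1-\varepsilon$.*

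*Proof.* Take $g$ from Definition 5.3 with $\zeta=\varepsilon s/(4N)$, and let $\xi$ be its radius. Consider a report list that replaces $x$ by $x'$ in $d_{xx'}$ places, with $d\ge1$ lies in total. In the notation of Section 3,
$$\bar\omega-\omega=\sum_{x\ne x'}\frac{d_{xx'}}K\,\ell_{xx'}(\omega).$$
The lie directions are constant along the segment from $\omega$ to $\bar\omega$, since the law of $(\theta,r_{-i})$ is constant there.

Each point of the segment arises from $\omega$ by redrawing $r_i$ through a channel $(1-t)I+t\sigma$. This operation does not increase distances and maps $\Omega_i$ into itself. So if $\omega$ is within $\xi$ of $\Omega_i$, the whole segment is, and
$$K\big(P_i^g(\bar\omega)-P_i^g(\omega)\big)\le\zeta d.$$
By Lemmas 3.2 and 5.2, the expected gain outside the anchor round is at most $\zeta d+Cd/K+CKe^{-cK}$, for constants $c,C>0$. For large $K$, this is less than the loss $\varepsilon sd/(2N)=2\zeta d$ given by (1).

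Under truth-telling the table converges in probability to $\mu$. The success probability is thus at least $1-\varepsilon/2-\zeta-o(1)\ge1-\varepsilon$. □

### 5.2 Unanimous improvements are attainable

For a matrix $Q$ with $n$ rows, let $\operatorname{vol}(Q)=\sum_J|\det Q_J|$, where $J$ ranges over sets of $n$ columns. Let $Q_j(\nu)$ be $\nu^{[j]}$ with its rows normalized to sum to one. Define
$$v_j(\nu)=\frac{\sum_J\operatorname{sgn}\big(\det Q_j(\mu)_J\big)\det Q_j(\nu)_J}{\operatorname{vol}(Q_j(\mu))}-1 .$$
This function is smooth where the marginals are positive, and $v_j(\mu)=0$. Let $\omega^*$ be the law of $(\theta,\theta)$ for $\theta\sim\mu$.

**Lemma 5.5.** *Let $\mu$ be regular, and fix an agent $i$.*

1. *If $\omega\in\Omega_i$ and $\nu(\omega)$ has positive marginals, then $v_i(\nu(\omega))\le0$.*
2. *At $\omega^*$, in every lie direction of agent $i$, we have $\partial v_i\le-1$ and $\partial v_j\le0$ for $j\ne i$.*
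3. *The only record in $\Omega_i$ whose table is $\mu$ is $\omega^*$.*

Part 1 says that agent $i$ never expects to pass his test with room to spare, however lucky his list is. The test can therefore be steep just below $\mu$ and still accept $\mu$ with probability close to one.

**Lemma 5.6.** *Let $\mu$ be regular. If $q$ is attainable and $U_i(q')>U_i(q)$ for every $i$, then $q'$ is attainable.*

*Proof.* Let $g$ be $\zeta$-safe with $\|g(\mu)-q\|_1\le\zeta$. Regard $q'$ as a constant scheme, and put $W_i=P_i^{q'}-P_i^g$. For small $\zeta$, we have $W_i(\omega^*)>0$ for all $i$. We choose the parameters in the following order.

*A neighborhood.* By continuity and Lemma 5.5(2), there are $w>0$ and a neighborhood $O$ of $\omega^*$ on which, for every $i$ and every lie direction of agent $i$,
$$W_i\ge w,\qquad\partial v_i\le-\tfrac34,\qquad\partial v_j\le\tfrac1{4N}\quad(j\ne i).$$
By compactness and Lemma 5.5(3), there is $\eta>0$ such that a record lies in $O$ whenever it is within $\eta$ of some $\Omega_i$ and its table is within $\eta$ of $\mu$. Shrink $\eta$ so that all marginals are positive on the closed $2\eta$-ball around $\mu$.

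*A gate.* Take a smooth $\phi:\mathbb R^\Theta\to[0,1]$ that is supported in the open $\eta$-ball around $\mu$ and has $\phi(\mu)=1$. Lie directions have norm $2$, so $|\partial\phi|\le\Lambda$ for some constant $\Lambda$. Set $L=(1+2\Lambda)^2/(2w\zeta)$.

Take a smooth $h:\mathbb R\to\mathbb R$ with $0\le h'\le1$ and $h\le\zeta/(NL)$, such that $h(v)=v$ for $v\le\zeta/(2NL)$. Define
$$G=\phi^2E,\qquad E=\exp\Big(L\sum_jh(v_j)-\zeta\Big)\le1,$$
with $G=0$ outside the support of $\phi$. The new scheme is $\tilde g=Gq'+(1-G)g$. Since $G(\mu)=e^{-\zeta}$, we have $\|\tilde g(\mu)-q'\|_1\le2\zeta$.

*A radius.* By Lemma 5.5(1) and uniform continuity, we can choose $\xi\le\eta$, no larger than the radius of $g$, with the following property. At every record within $\xi$ of $\Omega_i$ whose table has $\phi>0$, we have $v_i<\zeta/(2NL)$, and hence $h'(v_i)=1$.

*Safety.* Take a record within $\xi$ of $\Omega_i$ and a lie direction of agent $i$. Then
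$$\partial P_i^{\tilde g}=(1-G)\,\partial P_i^g+G\,\partial P_i^{q'}+W_i\,\partial G.$$
The first term is at most $\zeta$. If $\phi=0$, the other two vanish. Otherwise the record lies in $O$, so $\sum_jh'(v_j)\,\partial v_j\le-\frac12$. Using $\partial P_i^{q'}\le1$ and $w\le W_i\le1$, the other two terms sum to at most
$$E\Big[(1+2\Lambda)\phi-\frac{Lw}2\phi^2\Big]\le\frac{(1+2\Lambda)^2}{2Lw}=\zeta.$$
Thus $\tilde g$ is $2\zeta$-safe. Since $\zeta$ can be arbitrarily small, $q'$ is attainable. □

### 5.3 Reaching efficiency

*Proof of Theorem 5.1.* For part 1, the lottery $q_0$ is attainable. Lemma 5.6 makes $f$ attainable, and Lemma 5.4 gives the mechanism.

For part 2, an optimal rule need not improve on any constant lottery for everyone. We build a fallback from smaller groups of agents.

Because values are private, each nonempty set $S$ of agents forms a model of its own, with the marginal prior $\mu_S$. For $|S|\ge2$ this prior is regular. Indeed, summing columns cannot increase rank, and a relabeling that preserves an agent's conditional beliefs about the group also preserves them about each other member.

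A lottery attainable for a subset of $S$ is attainable for $S$, by ignoring the additional reports. For an agent $i$ in the subset, taking marginals preserves the form (5), his lie directions and his value, and does not increase distances. For an agent outside the subset, all the derivatives $\partial P_i^g$ are zero.

We claim that for every $S$ and every $\alpha\in\mathbb R_+^S$, some attainable lottery maximizes $\alpha\cdot U$ over all lotteries over rules. We use induction on $|S|$. If $|S|=1$, the rule that picks the agent's reported favorite is $0$-safe and optimal.

Let $|S|\ge2$, and let $f$ maximize $\alpha\cdot U$. If some attainable $q$ has $U_i(q)<U_i(f)$ for all $i\in S$, then $f$ is attainable by Lemma 5.6. Otherwise, the convex set of attainable utility vectors misses the open orthant below $U(f)$. Separation gives a nonzero $\lambda\in\mathbb R_+^S$ with
$$\lambda\cdot U(q)\ge\lambda\cdot U(f)\quad\text{for every attainable }q.$$
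Let $t=\min\{\alpha_i/\lambda_i:\lambda_i>0\}$. Then $\alpha'=\alpha-t\lambda$ is nonnegative and has a zero coordinate $j$.

By induction on $S\setminus\{j\}$, some attainable $q$ maximizes $\alpha'\cdot U$. It does so even among rules that use agent $j$'s signal, because values are private and $\alpha'_j=0$. Therefore
$$\alpha\cdot U(q)=\alpha'\cdot U(q)+t\,\lambda\cdot U(q)\ \ge\ \alpha'\cdot U(f)+t\,\lambda\cdot U(f)=\alpha\cdot U(f).$$
This proves the claim. Every rule in the support of a maximizing lottery chooses an optimal decision at every profile of positive probability. Lemma 5.4 completes the proof. □

## 6 DISCUSSIONS AND CONCLUDING REMARKS

**What secrecy requires.** The substantive assumption is that an agent learns nothing about a task beyond his signal. A commonly visible feature with finitely many values can be made part of the signals, provided our hypotheses hold for the enlarged signals. A label that identifies each task cannot be absorbed in this way, and Proposition 4.4 shows that Theorem 4.1 then fails.

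**Public orders.** Secrecy enters only through Lemmas 3.1 and 5.2. Both also hold under a public order if each other agent applies a fixed channel independently to every task, since the pairs $(\theta_i(k),b(k))$ are then i.i.d. Without any shuffling, truth-telling in our mechanisms is therefore still the unique best response to all consistent peers. In particular, it is a strict Bayesian equilibrium.

**Limitations.** We do not model effort costs or participation. The constants depend on the environment and deteriorate near priors that violate our hypotheses. Independent signals are excluded. Without payments, we do not characterize all implementable rules or find the best number of tasks.

**Conclusion.** Liu and Chen proposed treating strategic peers as noise that can be measured across tasks. With secret task orders, this view is valid for arbitrary strategies. Given full-rank correlation, asymmetry and anchors, it yields strictly dominant implementation of every rule with payments. Under the hypotheses of Theorem 5.1, it yields utilitarian decisions without them.

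## APPENDIX

### PROOF OF LEMMA 2.3

Let $w_x\in[-1,1]^A$ be $\bar u_i(\cdot,x)$ minus its average over $A$. It does not depend on the choice of $\mu\in\mathcal M$.

In the first case the $w_x$ are distinct. Use the lottery $(\mathbf 1+w_x)/|A|$ and the payment $1-\|w_x\|_2^2/(2|A|)$. Reporting $x'$ instead of $x$ loses $\|w_x-w_{x'}\|_2^2/(2|A|)>0$.

In the second case the unit vectors $w_x/\|w_x\|_2$ are defined and distinct. Use the lottery $(\mathbf 1+w_x/\|w_x\|_2)/|A|$. Truth is strictly best by the Cauchy–Schwarz inequality. □

### PROOF OF LEMMA 3.2

We use the standard martingale argument for random permutations [McDiarmid, 1989]. Regard the values $b(k)$ as distinct cards, shuffled within each class as in Lemma 3.1. Given $\omega$, the record $\omega'$ is determined by the cards in the $d$ false positions. Reveal these cards one at a time.

Consider two cards that could appear at a given step. Swapping them gives a bijection between the corresponding sets of completed arrangements, and changes $K\omega'$ by at most $4$ in $\ell_1$. If $F$ is $\Lambda$-Lipschitz, each of the $d$ increments of the Doob martingale of $KF(\omega')$ therefore lies, conditionally, in an interval of length $4\Lambda$. Hoeffding's lemma gives
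$$\mathbb E^*\exp\big(\beta K[F(\omega')-\mathbb E^*F(\omega')]\big)\le e^{2\Lambda^2\beta^2d}.\tag{6}$$

The same increment bound shows that each coordinate of $\omega'$ has variance at most $4d/K^2$. Expand $F$ to second order around $\bar\omega$. The linear term has mean zero, and the Hessian is bounded on the simplex. This proves the first inequality. Combining it with (6) proves the second. □

### PROOF OF LEMMA 3.3

For each $x$, let $\pi(x)$ maximize $\sigma[x,\cdot]$.

Suppose $\pi$ is not injective. Then two rows have entries at least $1/m$ in the same column. Draw one column independently from each row of $\sigma$. The permanent of $\sigma$ is the probability that all draws are distinct, so
$$(\det\sigma)^2\le|\det\sigma|\le\operatorname{per}\sigma\le1-1/m^2\le1-d/(m^2K).$$

Suppose $\pi$ is a permutation, and let $p$ be the signal frequencies in the agent's list. Hadamard's inequality gives
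$$(\det\sigma)^2\le\prod_x\|\sigma[x,\cdot]\|_2^2\le\prod_x\sigma[x,\pi(x)]\le\min_x\sigma[x,\pi(x)]\le\sum_xp(x)\,\sigma[x,\pi(x)].$$
The last sum is the fraction of true entries after applying $\pi^{-1}$ to the report list. Since the list is reduced, this fraction is at most $1-d/K$. □

### PROOF OF PROPOSITION 4.4

Let the others report $\theta_{-i}$ on every task, whatever they see. Compare agent $i$'s constant lists $x$ and $x'$. Adding the two dominance inequalities cancels the payments. It shows that the expected average of $h(a(k))$ is at least as large after the report $x$ as after the report $x'$.

Let $e$ and $e'$ be the probabilities that the mechanism departs from $f$ at these two arrays of reports. Since $|h|\le1$,
$$h(f(x,\theta_{-i}))+2e\ \ge\ h(f(x',\theta_{-i}))-2e'.$$
Thus $e+e'\ge\chi/2$. Under truth-telling, each array has probability at least $\mu_0^K$, which gives the first bound.

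With a public order, fix any profiles for tasks $2,\dots,K$. Let the others report their parts of these profiles, and $\theta_{-i}$ on task 1, whatever they see. Compare the two lists of agent $i$ that agree with the fixed profiles and have $x$ or $x'$ on task 1. When we add the two inequalities, the utilities from tasks $2,\dots,K$ also cancel. Again $e+e'\ge\chi/2$. Averaging over the fixed profiles gives the second bound. □

### PROOF OF LEMMA 5.2

Number the tasks in agent $i$'s order, and let $p$ be his signal frequencies. Given his list, the $\theta_{-i}(k)$ are independent with laws $\mu(\cdot\mid\theta_i(k))$. By Hoeffding's inequality, the empirical signal distribution $\hat\mu$ is within $\xi/2$ of $p(\theta_i)\mu(\theta_{-i}\mid\theta_i)$, except with exponentially small probability.

Now condition on all signal profiles, and on every other agent's signal list and report list. Let $\sigma_j$ be the empirical channel from agent $j$'s signal list to his report list, and let $\sigma_i=I$. The reports depend on the orders only through the lists. The other agents' orders are therefore conditionally independent, each uniform among the orders consistent with that agent's list. So the conditional mean of the truthful record is
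$$\hat\mu(\theta)\prod_j\sigma_j[\theta_j,r_j].$$
On the event of the first paragraph, this mean is within $\xi/2$ of $\Omega_i$.

Reveal these orders one position at a time. As in the proof of Lemma 3.2, each of the $(N-1)K$ martingale increments of a coordinate of the record lies in an interval of length $4/K$. By the Azuma–Hoeffding inequality and a union bound over coordinates, the record is within $\xi/2$ of its conditional mean, except with exponentially small probability. All constants depend only on $\xi$, $N$ and $|\Theta|$. □

### PROOF OF LEMMA 5.5

We first record two facts. If $R$ is square and $\Sigma$ is a channel, then
$$\operatorname{vol}(RQ\Sigma)\le|\det R|\operatorname{vol}(Q).\tag{7}$$
This follows from the Cauchy–Binet formula and the bound $\sum_{J'}|\det\Sigma_{J,J'}|\le\sum_{J'}\operatorname{per}\Sigma_{J,J'}\le1$. Also, by Hadamard's inequality, a square channel $R$ has $|\det R|\le1$, with equality only if it is a permutation matrix.

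By the definition of $v_j$,
$$v_j(\nu)\le\operatorname{vol}(Q_j(\nu))/\operatorname{vol}(Q_j(\mu))-1.\tag{8}$$

*Part 1.* Let $\omega$ have the form (5), with table $\nu$. Put $Q=Q_i(\mu)$ and $\Sigma=\bigotimes_{j\ne i}\sigma_j$. Then
$$Q_i(\nu)=RQ\Sigma,\qquad\text{where }\ R[x',x]=\frac{p(x)\,\sigma_i[x,x']}{\nu_i(x')}.$$
The matrix $R$ is a channel, so (7) and (8) give $v_i(\nu)\le0$.

*Part 2.* Move from $\omega^*$ by a small $t>0$ in direction $\ell_{xx'}(\omega^*)$. Row $x'$ of $Q$ becomes
$$\frac{\mu_i(x')\,Q[x',\cdot]+t\,Q[x,\cdot]}{\mu_i(x')+t},$$
and the other rows do not change. Every maximal minor is multiplied by $\mu_i(x')/(\mu_i(x')+t)$. Hence $\partial v_i=-1/\mu_i(x')\le-1$.

For $j\ne i$, the same move applies a channel to coordinate $i$. It therefore multiplies $Q_j(\mu)$ on the right by a channel. By (7) and (8), $v_j$ stays at most $0$, so $\partial v_j\le0$.

*Part 3.* Suppose $\nu=\mu$ in the notation of Part 1. Then $Q=RQ\Sigma$. Since $\operatorname{vol}(Q)>0$, (7) forces $R$ to be a permutation matrix. Choose $n\ge1$ with $R^n=I$. Iterating gives $Q=Q\Sigma^n$, so $\mu$ is unchanged when the channels $\sigma_j^n$ are applied to all coordinates $j\ne i$.

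For each $j\ne i$, this says that $\mu^{[j]}=(\sigma_j^n)^{\top}\mu^{[j]}\Sigma'$ for some channel $\Sigma'$. Full rank and (7) give $|\det\sigma_j|=1$. Every $\sigma_j$ with $j\ne i$ is thus a permutation matrix.

The identity $Q=RQ\Sigma$ now describes a relabeling that preserves agent $i$'s conditional beliefs. By regularity, $R=I$ and $\sigma_j=I$ for all $j\ne i$. Finally, $R=I$ means that $p(x)\sigma_i[x,x']=\mu_i(x)\mathbf 1(x=x')$. Hence $p=\mu_i$ and $\sigma_i=I$, so $\omega=\omega^*$. □
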